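# Variance function estimation at nearly linear sparsity, and the exact price of an unknown mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression in which the mean and the log variance are both sparse linear functions of a high-dimensional covariate. The oracle property for the variance parameter was known for one local minimizer of a non-convex objective, and only with fewer than $\sqrt n$ relevant variables. We construct an estimator, computed from $O(\log n)$ convex programs, that has the oracle property with $n^\alpha$ relevant variables for any $\alpha<1$. It requires the small coefficients of the mean to have total squared size $o(n^{-1/2})$, and we show that no estimator can relax this condition. Beyond this threshold we find the exact efficiency bound for Gaussian designs and attain it. The bound exceeds the oracle covariance by an explicit rank-one matrix. For general subgaussian designs, we show that the $\sqrt n$ rate itself is lost.

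## 1 Introduction

When the noise level in a regression depends on the covariates, the variance function determines both the efficient weights and the width of prediction intervals. The variables that drive it are often of interest in their own right. With more covariates than observations, the natural benchmark is an oracle that is told the mean function and the relevant variables. An estimator has the *oracle property* if it selects these variables and has the classical limit law of the oracle.

Kolar and Sharpnack (2012) stated this property for their procedure HIPPO when fewer than $n^{1/3}$ variables drive the variance. Sharpnack and Kolar (2014) reached any power of $n$ below $n^{1/2}$, for both the mean and the variance. Consistent estimation is possible with many more variables. We ask how much of this square-root barrier belongs to the problem and how much to the method.

We make three contributions. First, we introduce RHINO (Recursive HIgher-order Newton Optimizer). It has the oracle property for every sparsity exponent below one, with variance coefficients as small as a constant times $\sqrt{\log(np)/n}$. Second, we identify the real obstruction: mean coefficients too small to be selected. Their total squared size must be $o(n^{-1/2})$, and this condition is sharp. Third, we determine what is possible when the condition fails. For Gaussian designs the optimal asymptotic variance rises by an explicit factor of at most $e/(e-1)$. For subgaussian designs the worst-case error is of the order of that total squared size.

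### 1.1 Problem Setup and Notation

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$
y=x'\beta+\sigma\epsilon,\qquad \sigma=\exp(x'\theta/2). \tag{1}
$$
The error $\epsilon$ is independent of $x$, with mean $0$ and variance $1$. The laws of $x$ and $\epsilon$ are unknown. We write $\Sigma=Exx'$ and $v=\theta'\Sigma\theta$.

The Euclidean and operator norms are $\|\cdot\|$, and $\|U\|_{\psi_2}=\inf\{c:Ee^{U^2/c^2}\le2\}$. For an index set $J$, $a_J$ is the corresponding subvector, padded with zeros when convenient. A *batch* is a subsample of size $m$. Its average is $P_m$, and $\|f\|_m^2=P_mf^2$. We abbreviate "with probability tending to one" to whp. Finally, $\lambda_0=\sqrt{\log(np)/n}$.

### 1.2 Related Work

Model (1) goes back to Harvey (1976), and Daye et al. (2012) fit it by $\ell_1$-penalized likelihood. Let $t$ be the number of variance coefficients. Theorem 2 of Kolar and Sharpnack (2012) assumes $t\asymp n^{\alpha_T}$ with $\alpha_T<1/3$, and coefficients of order at least $t\log p\log n/\sqrt n$. The strongest oracle result we know is Theorem 4 and Corollary 5 of Sharpnack and Kolar (2014). It treats fixed designs with Gaussian errors, subpolynomial $\log p$, and coefficients much larger than $\sqrt{\log p/n}$. Both sparsities must be polynomially smaller than $\sqrt n$. Both papers assert only that a good local minimizer exists.

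Chiou et al. (2020) and Zhou and Zou (2023) prove selection consistency for other two-stage procedures, the latter with rates of convergence. Zhou and Zhang (2026) obtain oracle inference for the mean with learned weights, in a more general model with sparsity $o(n^{1/3})$. To our knowledge, no earlier work gives an efficient limit law for $\theta$ beyond square-root sparsity, or the efficiency loss caused by an unknown sparse mean.

The square-root barrier for likelihood estimators is classical (Portnoy, 1988). Lin et al. (2024) move it to dimension $n^{2/3}$ with the jackknife. We borrow the following ideas.

- Taylor polynomials evaluated at independent estimates are from Koltchinskii and Li (2023). They assume base estimators whose linear functionals are already $\sqrt n$-consistent. Here such estimators have to be constructed, together with the support.
- Products of residuals from independent fits are the double cross-fitting of Newey and Robins (2018).
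- Our solver is the multi-stage convex relaxation of Zhang (2010). Lemma 3 adapts his contraction argument; see also Fan et al. (2018).
- The pilot for Gaussian designs uses Stein's identity, as in Brillinger (1983) and, for variance indices, Na and Kolar (2018).
- Hiding a sparse signal in the noise is the lower-bound device of Ingster et al. (2010), Verzelen (2012) and Cai and Guo (2017).

## 2 Methodology

Plugging residuals into the likelihood creates a bias, even when the support of the mean is known. Let $x\sim N(0,I)$, let $\theta$ be the first coordinate vector, and let $\beta$ be supported on $s$ other coordinates. Let $\hat\eta$ be the least squares residuals on that support. The hat matrix is independent of the first covariate, and its diagonal entries are $\mathrm{Beta}(s/2,(n-s)/2)$. It follows that
$$
E\Big[\frac1n\sum_i x_{i1}(\hat\eta_i^2e^{-x_{i1}}-1)\Big]=-e\,\frac{s(n-s)}{n(n+2)}.
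$$
This bias in the score exceeds $n^{-1/2}$ once $s\gg\sqrt n$. The curvature of the exponential adds terms quadratic in the error for $\theta$. RHINO removes both effects.

We use a sparse minimization routine $\mathrm{Solve}(L)$, defined in Section 2.2, with tuning parameters $\lambda$ and $\tau$. To *sparsely regress* $Y$ on $x$ means to apply it to $L(\gamma)=\frac12\|Y-x'\gamma\|_m^2$. To *threshold* a vector means to set to zero its entries of modulus at most $\tau$. The procedure also has an integer order $k$. Every fit below uses its own batch.

A *mean estimate* $\tilde\beta$ is the sparse regression of $y$ on $x$. A *variance estimate of level $0$* is the output of Solve for the convex loss
$$
L(\gamma)=P_m\big[e^{x'\gamma}-(y-x'\tilde\beta)^2x'\gamma\big]. \tag{2}
$$
Given independent level-$\ell$ estimates $\tilde\theta_0,\dots,\tilde\theta_k$ and mean estimates $\tilde\beta_1,\tilde\beta_2$, put $W_0=e^{-x'\tilde\theta_0}$ and
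$$
\begin{gathered}
R=(y-x'\tilde\beta_1)(y-x'\tilde\beta_2),\qquad
W=W_0\sum_{j=0}^k\frac1{j!}\prod_{l=1}^jx'(\tilde\theta_0-\tilde\theta_l),\\
Z=x'\tilde\theta_1+RW-1.
\end{gathered}\tag{3}
$$
A variance estimate of *level $\ell+1$* is the sparse regression of $Z$ on $x$. Here $R$ estimates $\sigma^2\epsilon^2$, $W$ estimates $\sigma^{-2}$, and $Z$ is the working response of a scoring step.

Split the sample into two halves, dropping one observation if $n$ is odd. Compute a level-$k$ estimate whose last batch is one half, with the other half divided equally among the remaining batches. There are at most $3(k+1)^k$ of these. Exchange the halves, average the two estimates, and threshold. The result is the RHINO estimator $\hat\theta$.

To re-estimate the mean, let $\hat S$ be the support of the thresholded $\tilde\beta_1$. On the last batch, regress $y$ on $x_{\hat S}$ by least squares with weights $W_0$. The average over the two halves is $\hat\beta_w$.

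For Gaussian designs we define a variant $\hat\theta^G$, which treats the unexplained part of the mean as additive noise of unknown variance.

1. Compute one mean estimate $\tilde\beta$, and set $r=y-x'\tilde\beta$ on all other batches.
2. Build a *pilot* from three batches. On the first two, sparsely regress $r^2$ on $x$, obtaining $\tilde\gamma$ and $\check\gamma$. On the third, solve $\tilde ve^{\tilde v}=(P_m[(x'\tilde\gamma)(x'\check\gamma)])_+$. The pilot is $e^{-\tilde v/2}$ times the thresholded $\tilde\gamma$.
3. Take $k+1$ pilots $\tilde\theta_0,\dots,\tilde\theta_k$, and let $\hat T=\mathrm{supp}(\tilde\theta_0)$. Obtain each of $\tilde\beta_1,\tilde\beta_2$ by adding to $\tilde\beta$ the least squares coefficient of $r$ on $x_{\hat T}$.
4. On the last batch, form (3) and $\tilde\nu=P_mR-e^{\tilde v/2}$, with $\tilde v$ from pilot $0$. Regress $Z-\tilde\nu W$ on $(x_{\hat T},W_0)$ by least squares, and keep the coefficient of $x_{\hat T}$.

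The last batch is again one half of the sample, and $\hat\theta^G$ is the average over the two halves.

### 2.1 Tuning Parameter Selection

Given an upper bound $\alpha\in(0,1)$ on the sparsity exponent, take
$$
k=\lceil 4/(1-\alpha)\rceil,\qquad \lambda\ge C_*\lambda_0,\qquad \tau\ge C_*\lambda. \tag{4}
$$
The constant $C_*$ depends only on $\alpha$, the law of $\epsilon$, and the constants in Assumptions 1 and 3 below. If these constants are unknown, $\lambda/\lambda_0$ and $\tau/\lambda$ may be taken to diverge slowly. The sparsities themselves are not needed.

### 2.2 Optimization Procedure

$\mathrm{Solve}(L)$ starts from $\gamma^{(0)}=0$ and iterates
$$
\gamma^{(q+1)}\in\arg\min_\gamma\Big\{L(\gamma)+\lambda\sum_j1\{|\gamma^{(q)}_j|\le\tau\}\,|\gamma_j|\Big\}. \tag{5}
$$
It stops after $\lceil\log_2n\rceil+1$ steps, and returns $0$ if a minimizer does not exist. Each program is convex. Our results concern the output of this iteration.

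## 3 Theoretical Properties of RHINO

Define the sets of large coefficients and the weak part of the mean by
$$
S=\{j:|\beta_j|\ge3\tau\},\qquad T=\{j:|\theta_j|\ge3\tau\},\qquad \omega=\|\beta_{S^c}\|^2,
$$
and let $s=|S|$ and $t=|T|$. The dimension, the parameters and the law of $x$ may change with $n$. The results hold along every such sequence, and hence uniformly. We assume (4) throughout.

*Assumption 1.* $\|a'x\|_{\psi_2}\le K\|a\|$ for all $a$, and $\Lambda_{\min}(\Sigma)\ge C_{\min}>0$.

*Assumption 2.* The law of $\epsilon$ is fixed, $\mathrm{Var}(\epsilon^2)>0$, and $E|\epsilon|^{16/(1-\alpha)}<\infty$.

*Assumption 3.* $\|\theta\|\le\bar\theta$ for a constant $\bar\theta$.

*Assumption 4.* $\max(s,t,\log p)\le n^\alpha$, $\ (s+t)\lambda^2\to0$, and $\omega+\|\theta_{T^c}\|^2\le n^{\alpha-1}$.

An intercept is allowed, and $\|\beta\|$ is unrestricted. Call a random vector $A$ *diffuse* if $\|a'A\|_{\psi_2}\le C\|a\|/\sqrt n$ for every deterministic $a$. We begin with the mean estimate.

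**Theorem 1.** *Under Assumptions 1–4, $\tilde\beta-\beta=A+B$, where $A$ is diffuse and supported on $S$, and $\|B\|=O_P(\sqrt\omega+1/n)$.*

The main result shows that $\sqrt\omega$ affects the variance estimator only through its square.

**Theorem 2.** *Suppose Assumptions 1–4 hold, and let $r_n=\omega+\|\theta_{T^c}\|+1/n$.*

*(i) $\|\hat\theta-\theta\|=O_P(\sqrt{t/n}+r_n)$, and $a'(\hat\theta-\theta)=O_P(n^{-1/2}+r_n)$ for deterministic unit vectors $a$.*

*(ii) If $\theta_{T^c}=0$ and $\omega=o(\tau)$, then $\mathrm{sgn}(\hat\theta)=\mathrm{sgn}(\theta)$ whp.*

*(iii) If $\theta_{T^c}=0$ and $\omega=o(n^{-1/2})$, then for deterministic unit vectors $a\in\mathbb R^t$,*
$$
\frac{\sqrt n}{\zeta}\,a'(\hat\theta_T-\theta_T)\xrightarrow{D}N(0,1),\qquad \zeta^2=\mathrm{Var}(\epsilon^2)\,a'\Sigma_{TT}^{-1}a.
$$
*The limit is unchanged if $\Sigma$ is replaced by $n^{-1}\sum_ix_ix_i'$ and $\mathrm{Var}(\epsilon^2)$ by $n^{-1}\sum_i(R_iW_i-1)^2$, computed on the two last batches.*

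Take $\lambda,\tau\asymp\lambda_0$. For errors with $\mathrm{Var}(\epsilon^2)>0$, the hypotheses of Theorems 1 and 2 of Kolar and Sharpnack (2012) imply ours for some $\alpha$, with $\omega=0$. Theorem 2 therefore extends their range $\alpha_T<1/3$ to $\alpha_T<1$, and lowers the required signal to $C\lambda_0$. Their statement omits the factor $\mathrm{Var}(\epsilon^2)$. For Gaussian errors this factor is $2$, and $\zeta^2$ is the Cramér–Rao bound with $\beta$ and $T$ known.

Since $\omega\le9\tau^2\|\beta\|_0$, part (iii) also covers every mean with $\|\beta\|_0\log(np)=o(\sqrt n)$. For subgaussian random designs this contains the sparsity range of Sharpnack and Kolar (2014), and removes their restriction $t\ll\sqrt n$.

The reweighted mean estimator matches generalized least squares over the same range of $s$ and $t$.

**Theorem 3.** *Suppose Assumptions 1–4 hold and $\omega=0$. Let $D=E[\sigma^{-2}x_Sx_S']$. Then $\hat S=S$ whp, and for deterministic unit vectors $a\in\mathbb R^s$,*
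$$
\sqrt n\,(a'D^{-1}a)^{-1/2}a'(\hat\beta_{w,S}-\beta_S)\xrightarrow{D}N(0,1).
$$

We next drop the condition $\omega=o(n^{-1/2})$.

**Theorem 4.** *Suppose Assumptions 1–4 hold, $x\sim N(0,\Sigma)$ with $\Sigma$ unknown, $t\ge1$, and $\theta_{T^c}=0$. Then $\hat T=T$ whp and $\|\hat\theta^G-\theta\|=O_P(\sqrt{t/n})$. For deterministic unit vectors $a\in\mathbb R^t$,*
$$
\frac{\sqrt n}{\zeta_G}\,a'(\hat\theta^G_T-\theta_T)\xrightarrow{D}N(0,1),\qquad
\zeta_G^2=\mathrm{Var}(\epsilon^2)\,a'\Big(\Sigma_{TT}^{-1}+\frac{\theta_T\theta_T'}{e^v-v}\Big)a. \tag{6}
$$

By Cauchy–Schwarz, $\zeta_G^2/\zeta^2\le(1-ve^{-v})^{-1}\le e/(e-1)$. Our last result shows that neither the extra term in (6) nor the term $\omega$ in Theorem 2 can be removed.

**Theorem 5.** *Let $\epsilon\sim N(0,1)$, $p\to\infty$, and $1\le s_0\le p^\mu$ with $\mu<1/2$. Let $0<w\le\min(1,c\,s_0\log p/n)$, where $c>0$ is a small constant depending on $\mu,K,\bar\theta$. Put $\mathcal B=\{\beta:\|\beta\|_0\le s_0,\ \|\beta\|^2\le w\}$.*

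*(i) Fix a finite set $T$, a vector $\theta$ with support $T$, and $a\in\mathbb R^t$. Let $x_T\sim N(0,\Sigma_{TT})$ with $\Sigma_{TT}$ fixed, and let the other covariates be independent standard normals, so that Assumptions 1 and 3 hold. Suppose $\liminf\sqrt n\,w>0$. Suppose an estimator $\check\theta$ satisfies*
$$\sqrt n\,a'(\check\theta_T-\theta_{n,T})\xrightarrow{D}N(0,\varsigma^2)$$
*under every sequence $\beta_n\in\mathcal B$, $\theta_n=\theta+u/\sqrt n$, with $u$ fixed and supported on $T$. Then $\varsigma^2\ge\zeta_G^2$.*

*(ii) There is a known, centered design satisfying Assumption 1, with $\Sigma=I$ and an absolute constant $K$, that has the following property. Let $\theta=(\vartheta,0,\dots,0)'$ and $\vartheta_0\in[0,1]$. For any test of $\vartheta=\vartheta_0$ against $\vartheta=\vartheta_0+w/4$, the two error probabilities, each maximized over $\beta\in\mathcal B$, sum to at least $1-o(1)$.*

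Every $\beta\in\mathcal B$ has $\omega\le w$, so the condition $\omega=o(n^{-1/2})$ is sharp. As an illustration, consider all $s_0$-sparse means, with Gaussian errors, $p\ge n$, $s_0\le p^\mu$, $s_0\log p=o(n^\alpha)$ and $\theta_{T^c}=0$. The best guarantees for $a'\theta$ that hold uniformly over the class are as follows.

| Designs | $s_0\log p=o(\sqrt n)$ | $s_0\log p\gtrsim\sqrt n$ |
|---|---|---|
| Centered Gaussian | normal limit with variance $\zeta^2$ | normal limit with variance $\zeta_G^2$ |
| Subgaussian | normal limit with variance $\zeta^2$ | error of order $s_0\log p/n$ |

## 4 Discussion

The number of detectable coefficients, in either the mean or the variance, does not obstruct oracle inference for $\theta$ at any exponent below one. The obstruction is the undetectable part of the mean. Under a Gaussian design it acts as one additive variance component, which costs a rank-one loss of information. Under a general design it can imitate a change in $\theta$.

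Our results are asymptotic, and we have not studied the estimators numerically. The number of batches is constant in $n$ but large, so RHINO shows what is attainable and is not yet a practical method. We leave open whether sample splitting can be avoided, and whether the restriction to powers $n^\alpha$ can be weakened to $(s+t)\log p=o(n)$ alone.

## 5 Appendix

Constants $c,C$ depend only on $\alpha,K,C_{\min},\bar\theta$ and the law of $\epsilon$. Put $\rho=n^{-(1-\alpha)/4}$. Then $\rho^k\le1/n$, and $s/n$, $t/n$, $\omega$ and $\|\theta_{T^c}\|^2$ are all at most $\rho^4$. The number of batches is bounded, and each has size $m\ge cn$. On a given batch let $\hat\Sigma=P_mxx'$. Write $J_j=S\cup T\cup\{j\}$.

### 5.1 Subgaussian random variables

Since $x'\theta$ is subgaussian, every fixed moment of $\sigma$ and $1/\sigma$ is bounded, and
$$
\max_i(\sigma_i+1/\sigma_i)\le e^{C\sqrt{\log n}}\quad\text{whp}. \tag{7}
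$$
A diffuse vector supported on $J$ satisfies $E\|A\|^2\le C|J|/n$.

**Lemma 1.** *The following hold on each batch.*

*(a) If $(x_i,V_i)$ are i.i.d. with $V\ge0$ and $EV^{4/(1-\alpha)}\le C$, then $\max_j\|(P_m-E)[Vx_{J_j}x_{J_j}']\|=o_P(1)$. For $V=1$ this maximum is at most $\rho$ whp.*

*(b) Whp, $\|x'h\|_m\le C(\|h\|+\lambda_0\|h\|_1)$ for all $h$.*

*(c) There is a constant $\kappa\in(0,1]$ such that, whp, $P_m[\min(1,e^{x'\theta_T})|x'h|]\ge\kappa\|h\|$ whenever $\lambda_0\|h\|_1\le\kappa\|h\|$.*

*Proof.* (a) By Markov's inequality, $\max_iV_i\le\rho^{-2}$ with probability $1-O(1/n)$. For a unit vector $a$, let $U=V1\{V\le\rho^{-2}\}(a'x)^2$. The truncation changes the mean by $O(\rho^2)$. For $q\ge2$,
$$EU^q\le\rho^{-2(q-2)}(EV^4)^{1/2}\big(E(a'x)^{4q}\big)^{1/2}\le C\,q!\,(C\rho^{-2})^{q-2}.$$
By Bernstein's inequality, a deviation of any fixed size $\eta$ has probability at most $2\exp(-c_\eta n\rho^2)$. For $V=1$ no truncation is needed, and a deviation $\rho/2$ has probability at most $2\exp(-cn\rho^2)$. Take a union bound over $1/4$-nets with at most $p9^{s+t+1}\le e^{Cn^\alpha}$ points in total, and note that $n\rho^2=n^{(1+\alpha)/2}$.

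(b) Let $q=\min(p,\lceil\lambda_0^{-2}\rceil)$. For unit $a$, $P(\|a'x\|_m^2>C)\le2^me^{-Cm/K^2}$. Nets for all $q$-sparse unit vectors have at most $(9p)^q=e^{O(n)}$ points. Hence whp $\|x'h\|_m\le C\|h\|$ for all $q$-sparse $h$. Split a general $h$ into blocks of $q$ coordinates in decreasing order of modulus. Their norms sum to at most $\|h\|+\lambda_0\|h\|_1$.

(c) For unit $h$ let $f_h=\min(1,e^{x'\theta_T})\min(1,|x'h|)$. The Paley–Zygmund inequality gives $P(|x'h|\ge c)\ge c$, and $P(x'\theta_T<-C)\le c/2$ for large $C$. Thus $Ef_h\ge c_1>0$. Symmetrization, contraction and the subgaussian maximal inequality give
$$E\sup_{\|h\|_1\le\kappa/\lambda_0}|(P_m-E)f_h|\le C(\kappa/\lambda_0)\sqrt{\log(2p)/m}\le C\kappa.$$
Choose $\kappa$ with $\max(\kappa,C\kappa)\le c_1/3$, and apply the bounded differences inequality. ∎

Let $G_0$ be the event on which (b), (c) and the bound for $V=1$ hold, and on which
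$$
P_m[(1+\sigma^4)(1+\epsilon^4)(a'x)^2]\le C\|a\|^2\quad\text{for all $a$ supported on some }J_j. \tag{8}
$$
By Lemma 1, $P(G_0)\to1$. Suppose $J\in\{S,T\}$ and $\|g\|_m=o_P(1)$. Then (b) and $\lambda_0^2|J|\to0$ give, whp,
$$
|P_m[g\,x'h]|\le C\|g\|_m\|h\|+\tfrac\lambda4\|h_{J^c}\|_1\quad\text{for all }h. \tag{9}
$$

The next lemma is a case of an inequality of Bercu and Touati (2008).

**Lemma 2.** *Given a $\sigma$-field $\mathcal F$, let $U_i$ be conditionally independent, centered and square integrable. If $\sum_i(U_i^2+E[U_i^2\mid\mathcal F])\le d^2$ on an event $G$, with $d$ deterministic, then $\|1_G\sum_iU_i\|_{\psi_2}\le Cd$.*

*Proof.* The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives
$$E\exp\Big\{u\sum_iU_i-\frac{u^2}2\sum_i(U_i^2+E[U_i^2\mid\mathcal F])\Big\}\le1$$
for every real $u$. Hence $P(G,\ |\sum_iU_i|>z)\le2e^{-z^2/(2d^2)}$. ∎

### 5.2 Proofs and Technical Results

Write $D_L(h)=L(\gamma^\circ+h)-L(\gamma^\circ)-\nabla L(\gamma^\circ)'h$. On $G_0$, both the least squares loss at any $\gamma^\circ$ and the loss (2) at $\gamma^\circ=\theta_T$ satisfy
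$$
D_L(h)\ge\tfrac{\kappa^2}3\min(\|h\|,\|h\|^2)\quad\text{whenever }\lambda_0\|h\|_1\le\kappa\|h\|. \tag{10}
$$
For least squares this is immediate from Lemma 1(c). For (2), let $\phi(z)=e^{-z}-1+z$ for $z\ge0$. This function is convex and increasing, vanishes at $0$, and is at least $\min(z,z^2)/3$. Convexity and Jensen's inequality give
$$D_L(h)\ge P_m[e^{x'\theta_T}\phi(|x'h|)]\ge\phi\big(P_m[\min(1,e^{x'\theta_T})|x'h|]\big)\ge\phi(\kappa\|h\|).$$

**Lemma 3.** *Let $\gamma^\circ$ be supported on $J$, with $|\gamma_j^\circ|>2\tau$ on $J$. Let $L$ be convex and differentiable, satisfy (10), and satisfy*
$$|\nabla L(\gamma^\circ)'h|\le\eta\|h\|+\tfrac\lambda2\|h_{J^c}\|_1\quad\text{for all }h.$$
*If $\bar\eta:=\eta+\lambda\sqrt{|J|}\le\kappa^2/7$, $\lambda\ge\lambda_0$ and $\tau\ge6\lambda/\kappa^2$, then $\|\mathrm{Solve}(L)-\gamma^\circ\|\le6\eta/\kappa^2+1/n$.*

*Proof.* Let $E_q=\{j:|\gamma_j^{(q)}-\gamma_j^\circ|>\tau\}$ and $\eta_q=\eta+\lambda\sqrt{|E_q|}$. Then $E_0=J$ and $\eta_0=\bar\eta$. Suppose $\eta_q\le2\bar\eta$.

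The penalty weight in (5) is $0$ on $J\setminus E_q$ and $\lambda$ outside $J\cup E_q$. So every $\gamma^\circ+h$ whose objective is at most that of $\gamma^\circ$ satisfies
$$D_L(h)+\tfrac\lambda2\|h_{(J\cup E_q)^c}\|_1\le\eta\|h\|+\lambda\|h_{E_q}\|_1\le\eta_q\|h\|.$$
Since $D_L\ge0$, it follows that $\lambda\|h\|_1\le(3\eta_q+\bar\eta)\|h\|\le\kappa\|h\|$. Now (10) applies, and $\eta_q<\kappa^2/3$ forces $\|h\|\le3\eta_q/\kappa^2$. In particular a minimizer exists, and
$$\eta_{q+1}\le\eta+\lambda\|\gamma^{(q+1)}-\gamma^\circ\|/\tau\le\eta+\eta_q/2\le2\bar\eta.$$
Thus $\eta_q\le2\eta+2^{-q}\bar\eta$ for every $q$. Take $q=\lceil\log_2n\rceil$. ∎

**Lemma 4.** *Let $J\in\{S,T\}$, and let $\gamma$ be supported on $J$ with $|\gamma_j|\ge3\tau$ there. On a batch, let $Y=x'\gamma+f+g$ with $\|g\|_m=O_P(b)$ and $b\to0$. Suppose that for an event $G\subseteq G_0$ with $P(G)\to1$,*
$$
\|1_GP_m[(a'x)f]\|_{\psi_2}\le C/\sqrt n \tag{11}
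$$
*for each $j$ and each $\hat\Sigma$-measurable $a$ supported on $J\cup\{j\}$ with $\|a\|\le1$. Then the sparse regression of $Y$ on $x$ equals $\gamma+A+B$. Here $A=1_G\hat\Sigma_{JJ}^{-1}P_m[x_Jf]$ is diffuse, $\|A\|_\infty\le\tau/2$ whp, and $\|B\|=O_P(b+1/n)$.*

*Proof.* On $G$ we have $\|\hat\Sigma_{JJ}^{-1}\|\le C$, so (11) shows that $A$ is diffuse. On $G$, the vector $U=P_m[x(f-x'A)]$ vanishes on $J$. For $j\notin J$,
$$U_j=P_m[(x_j-x_J'\hat\Sigma_{JJ}^{-1}\hat\Sigma_{Jj})f],$$
and (11) applies again. A union bound gives $\|A\|_\infty+\|U\|_\infty\le C\lambda_0\le\lambda/4$ whp. At $\gamma^\circ=\gamma+A$, the negative gradient of the loss is $U+P_m[xg]$. By (9), Lemma 3 applies whp with $\eta=C\|g\|_m$. ∎

The last lemma explains why each level of the recursion gains a factor $\rho$. Index the inputs in (3) by $l=0,\dots,k+2$, with the two mean estimates last.

**Lemma 5.** *Let the input errors be $A_l+B_l$, where the pairs $(A_l,B_l)$ are independent of each other and of the batch. Let each $A_l$ be diffuse and supported on $S\cup T$. Suppose $\|B_l\|=O_P(b)$ for $l\le k$ and $\|B_l\|=O_P(\bar b)$ for $l>k$, with $b+\bar b=O(\rho^2)$. Let $\mathcal F$ be generated by these pairs and the covariates of the batch. Then*
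$$
Z=x'\theta+(\epsilon^2-1)+\xi+\sum_{l=1}^{k+2}H_l\,x'A_l+g, \tag{12}
$$
*where $E[\xi\mid\mathcal F]=0$ and $\|g\|_m=O_P(\rho b+\bar b^2+1/n)$. There is an event $G_1\in\mathcal F$ with $P(G_1)\to1$ on which every observation in the batch satisfies*
$$
\begin{gathered}
|\sigma^2W-1|+|\sigma^2W_0-1|\le C\rho,\\
\xi^2+E[\xi^2\mid\mathcal F]+(RW-\epsilon^2)^2\le C\rho^2(1+\epsilon^4).
\end{gathered}\tag{13}
$$
*Moreover, if the weights $q_i$ depend only on the covariates of the batch and on input $0$, and $\|q\|_m\le C$, then*
$$
\|1_{G_1}P_m[qH_l\,x'A_l]\|_{\psi_2}\le C\rho/\sqrt n. \tag{14}
$$

*Proof.* Let $\pi_l=1$ for $l\le k$ and $\pi_l=1/\sigma$ for $l>k$. Put $u_l=\pi_lx'(A_l+B_l)$ and $\bar u_l=\pi_lx'B_l$. Then
$$R=\sigma^2(\epsilon-u_{k+1})(\epsilon-u_{k+2}),\qquad
\sigma^2W=\Psi(u):=e^{-u_0}\sum_{j=0}^k\frac1{j!}\prod_{l=1}^j(u_0-u_l).$$
Expanding gives $Z=x'\theta+(\epsilon^2-1)+\xi+F(u)$, where
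$$\xi=(\Psi-1)(\epsilon^2-1)-\Psi\cdot(u_{k+1}+u_{k+2})\epsilon,\qquad
F(u)=u_1-1+(1+u_{k+1}u_{k+2})\Psi(u).$$
The smooth function $F$ has three properties:

- it is affine in each of $u_1,\dots,u_{k+2}$ separately;
- $\nabla F(0)=0$;
- $F(u_0,0,\dots,0)=O(|u_0|^{k+1})$.

Replace $u_1,\dots,u_{k+2}$ by $\bar u_1,\dots,\bar u_{k+2}$ one at a time. By the first property this gives (12) exactly, with
$$g=F(u_0,\bar u_1,\dots,\bar u_{k+2}),\qquad
H_l=\pi_l\,\partial_lF(u_0,\bar u_1,\dots,\bar u_{l-1},0,u_{l+1},\dots,u_{k+2}).$$
Note that $H_l$ does not involve $(A_l,B_l)$.

Let $G_1$ be the event that $\|\hat\Sigma_{S\cup T,S\cup T}\|\le C$ and
$$(1+\sigma_i^{-2})(|x_i'A_l|+|x_i'B_l|)\le\rho\quad\text{for all }i,l.$$
The vectors $A_l,B_l$ have norm $O_P(\rho^2)$ and are independent of the batch. So $P(G_1)\to1$ by (7), subgaussian tails and Lemma 1(a). On $G_1$ the bounds (13) are immediate, and the second property gives $|H_l|\le C\rho$. The second and third properties give
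$$|g|\le C\Big(\rho^{k+1}+\rho\sum_{l=1}^k|x'B_l|+\sigma^{-2}|x'B_{k+1}||x'B_{k+2}|\Big).$$
Markov's inequality, conditionally on the inputs, yields the bound on $\|g\|_m$.

Finally, $P_m[qH_lx'A_l]=d'A_l$ with $d=P_m[qH_lx_{S\cup T}]$. The vector $d$ is independent of $A_l$, and $\|d\|\le C\rho$ on $G_1$ by Cauchy–Schwarz. Bound $1_{G_1}$ by $1\{\|d\|\le C\rho\}$ and condition on $d$ to obtain (14). ∎

### 5.3 Proof of Theorem 1

Apply Lemma 4 with $\gamma=\beta_S$, $f=\sigma\epsilon$, $g=x'\beta_{S^c}$ and $G=G_0$. Condition (11) follows from Lemma 2 and (8), and $\|g\|_m=O_P(\sqrt\omega)$. Absorb $-\beta_{S^c}$ into $B$. ∎

### 5.4 Proof of Theorem 2

We show by induction that a level-$\ell$ estimate satisfies
$$
\tilde\theta-\theta=A+B,\qquad A\text{ diffuse and supported on }T,\qquad \|B\|=O_P(\rho^{\ell+2}+r_n). \tag{15}
$$
Here, as in Theorem 1, $A$ and $B$ depend on the data only through the batches used by that estimate. Note that $r_n=O(\rho^2)$.

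*Level $0$.* The negative gradient of (2) at $\theta_T$ is $U+P_m[xg]$, where
$$U=P_m[x\sigma^2(\epsilon^2-1)],\qquad g=\{(y-x'\tilde\beta)^2-\sigma^2\epsilon^2\}+\{\sigma^2-e^{x'\theta_T}\}.$$
Lemma 2 and (8) give $\|U\|_\infty\le\lambda/4$ whp. Also $E\|U_T\|^2\le Ct/n$. With $\delta=\beta-\tilde\beta$,
$$E[g^2\mid\delta]\le C(\|\delta\|^2+\|\delta\|^4+\|\theta_{T^c}\|^2),$$
so $\|g\|_m=O_P(\rho^2)$ by Theorem 1. By (9), Lemma 3 applies whp with $\eta=\|U_T\|+C\|g\|_m=O_P(\rho^2)$. This proves (15) with $A=0$.

*Induction step.* Apply Lemma 5 with $b=\rho^{\ell+2}+r_n$ and $\bar b=\sqrt\omega+1/n$. Let $f_1=\xi+\sum_lH_lx'A_l$ and $G=G_0\cap G_1$. For $a$ as in (11), Lemma 2 together with (8), (13) and (14) gives
$$
\|1_GP_m[(a'x)f_1]\|_{\psi_2}\le C\rho/\sqrt n. \tag{16}
$$
Lemma 2 and (8) also give (11) for $\epsilon^2-1$. Hence (11) holds for $f=\epsilon^2-1+f_1$. For large $n$ its constant does not depend on the level.

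Apply Lemma 4 with $\gamma=\theta_T$ and perturbation $g+x'\theta_{T^c}$. The empirical norm of this perturbation is $O_P(\rho^{\ell+3}+r_n)$. This proves (15) at level $\ell+1$.

*Parts (i) and (ii).* At level $k$ we have $\|B\|=O_P(r_n)$, since $\rho^k\le1/n$. Let $\theta^{\rm av}$ be the average of the two level-$k$ estimates, and $\bar A$ the average of their diffuse parts. Put $\theta^\circ=\theta_T+\bar A$. Then $\bar A$ is diffuse and $\|\theta^{\rm av}-\theta^\circ\|=O_P(r_n)$.

Whp, the entries of $\theta^\circ$ on $T$ exceed $2\tau$ in modulus and have the signs of $\theta$. Its other entries vanish. Therefore $|\hat\theta_j-\theta_j^\circ|\le2|\theta^{\rm av}_j-\theta_j^\circ|$ for every $j$, which proves (i). Under the hypotheses of (ii), $\|\theta^{\rm av}-\theta^\circ\|_\infty<\tau$ whp, so thresholding recovers the signs.

*Part (iii).* By (16), on each half,
$$a'A=a'\hat\Sigma_{TT}^{-1}P_m[x_T(\epsilon^2-1)]+O_P(\rho/\sqrt n).$$
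Replacing $\hat\Sigma$ by $\Sigma$ changes this by a term that, given the covariates, has mean zero and variance $O_P(\rho^2/n)$. By the proof of (ii), $\hat\theta_T=\theta_T^{\rm av}$ whp. Thus
$$\sqrt n\,a'(\hat\theta_T-\theta_T)=\frac1{\sqrt n}\sum_{i=1}^na'\Sigma_{TT}^{-1}x_{i,T}(\epsilon_i^2-1)+O_P(\rho+\sqrt n\,\omega).$$
The summands have variance $\zeta^2\ge c$ and bounded fourth moments, so Lyapunov's theorem applies. The variance estimate is ratio consistent by (13) and Lemma 1(a). ∎

### 5.5 Proof of Theorem 3

Theorem 1 and the bound $\|A\|_\infty\le\tau/2$ in Lemma 4 give $\hat S=S$ whp. The eigenvalues of $D$ are bounded above by Cauchy–Schwarz. They are bounded below because
$$(a'\Sigma_{SS}a)^2\le(a'Da)\,E[\sigma^2(a'x_S)^2].$$
Let $\hat D=P_m[W_0x_Sx_S']$. By (13) and Lemma 1(a), $\|\hat D-D\|=o_P(1)$.

On one half, the error in direction $a$ is $a'\hat D^{-1}P_m[W_0\sigma x_S\epsilon]$. Condition on the covariates and the inputs. The difference from $a'D^{-1}P_m[x_S\epsilon/\sigma]$ then has mean zero and variance
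$$m^{-1}P_m\big[\sigma^{-2}(\sigma^2W_0\,a'\hat D^{-1}x_S-a'D^{-1}x_S)^2\big]=o_P(1/n).$$
Average the halves and apply Lyapunov's theorem. ∎

### 5.6 Proof of Theorem 4

We analyze one half, conditionally on $\delta=\beta-\tilde\beta$. By Theorem 1 it suffices to treat deterministic sequences with $\|\delta\|=O(\rho^2)$. Note that $r=x'\delta+\sigma\epsilon$.

*Step 1: selection.* Let $\gamma=e^{v/2}\theta$ and $f_0=r^2-x'\gamma$. Odd Gaussian moments vanish, and $E[xe^{x'\theta}]=\Sigma\gamma$. So $E[xf_0]=0$, whatever $\delta$ is. Also $Ef_0^4\le C$.

Let $X$ be the design matrix of a batch, and let $\Pi$ project $\mathbb R^m$ onto the span of $X\theta$ and $X\delta$. Split the vector of values of $f_0$ into $g=\Pi f_0$ and $f=(I-\Pi)f_0$. The span is generated by at most two independent standard normal linear forms in $x$, each uncorrelated with $f_0$. Hence $\|g\|_m=O_P(n^{-1/2})$.

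Let $O$ be Haar distributed among the orthogonal matrices that fix this span pointwise. The residual of $X$ after regression on those linear forms has i.i.d. centered Gaussian rows and is independent of them. So $(OX,\epsilon)$ has the same law as $(X,\epsilon)$. This substitution leaves $\hat\Sigma$, $f_0$ and $f$ unchanged. It therefore preserves the event
$$\{\|f_0\|_m\le C,\ \max_j\|\hat\Sigma_{J_jJ_j}\|\le C\},$$
whose probability tends to one. Take $a$ as in (11). On this event, given $(X,\epsilon)$, the variable $(OXa)'f/m$ is a bounded multiple of one coordinate of a uniform unit vector in dimension at least $m-2$. Its $\psi_2$ norm is at most $C/\sqrt m$. Intersecting with $G_0$ gives (11).

Lemma 4 now yields $\tilde\gamma=\gamma+A+B$ with $\|B\|=O_P(n^{-1/2})=o_P(\tau)$. So thresholding selects $T$ whp. From now on we replace thresholding by restriction to $T$, and $\hat T$ by $T$.

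*Step 2: the inputs.* The diffuse parts of $\tilde\gamma$ and $\check\gamma$ are independent and have norm $o_P(1)$. Hence $\tilde\gamma'\Sigma\check\gamma=ve^v+O_P(n^{-1/2})$. By Chebyshev's inequality the same holds for the empirical version on a new batch. The inverse of $v\mapsto ve^v$ is Lipschitz on $[0,\infty)$, so $\tilde v-v=O_P(n^{-1/2})$. Each pilot therefore has error $e^{-v/2}A$ plus a vector of norm $O_P(n^{-1/2})$, and both are supported on $T$.

Write $x'\delta=x_T'\delta^\circ+z$, where $z\sim N(0,\nu)$ is independent of $(x_T,\epsilon)$ and $\nu=O(\rho^4)$. The least squares coefficient of $r$ on $x_T$ has error $\hat\Sigma_{TT}^{-1}P_m[x_T(\sigma\epsilon+z)]$ about $\delta^\circ$. By Lemmas 1(a) and 2, this error equals a diffuse vector whp. Call the two independent copies $A_{k+1}$ and $A_{k+2}$. Whp,
$$R=(\sigma\epsilon+z-x'A_{k+1})(\sigma\epsilon+z-x'A_{k+2}).$$
Given the inputs, this has mean $e^{v/2}+\nu+A_{k+1}'\Sigma A_{k+2}$ and variance $O_P(1)$. Consequently $\tilde\nu-\nu=O_P(n^{-1/2})$.

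*Step 3: the last regression.* Apply Lemma 5 to the model with covariates $x_T$, response $r-z$ and mean parameter $\delta^\circ$, taking $b=n^{-1/2}$ and $\bar b=1/n$. Its proof uses the mean parameter only through the input errors. The field $\mathcal F$ now contains the covariates $x_T$ but not $z$. Restoring $z$ adds $\nu W+\xi_z$ to $Z$, where
$$\xi_z=W\{z(2\sigma\epsilon-x'A_{k+1}-x'A_{k+2})+z^2-\nu\}.$$
We have $E[\xi_z\mid\mathcal F]=0$. By (7) and (13), whp every observation satisfies $E[\xi_z^2\mid\mathcal F]\le C\nu(1+\sigma^{-4})\le\rho^2$. Thus
$$Z-\tilde\nu W=x'\theta+(\nu-\tilde\nu)W_0+(\epsilon^2-1)+(\xi+\xi_z)+\sum_lH_lx'A_l+g_1,$$
where $g_1=g+(\nu-\tilde\nu)(W-W_0)$ satisfies $\|g_1\|_m=O_P(\rho/\sqrt n)$.

Let $\hat M$ be the Gram matrix of $(x_T,W_0)$ on the batch, and let $M$ be the second moment matrix of $(x_T,\sigma^{-2})$:
$$
M=\begin{pmatrix}\Sigma_{TT}&-e^{v/2}\Sigma_{TT}\theta_T\\-e^{v/2}\theta_T'\Sigma_{TT}&e^{2v}\end{pmatrix}.
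$$
The Schur complement of $\Sigma_{TT}$ is $e^v(e^v-v)\ge1$. Block inversion gives $\|M^{-1}\|\le C$ and
$$
(M^{-1})_{TT}=\Sigma_{TT}^{-1}+\frac{\theta_T\theta_T'}{e^v-v}. \tag{17}
$$
Lemma 1(a), (13) and the bound $E\|(P_m-E)[x_T\sigma^{-2}]\|^2\le Ct/n$ give $\|\hat M-M\|=o_P(1)$. Put
$$q=(a',0)\hat M^{-1}(x_T',W_0)',\qquad q^\circ=(a',0)M^{-1}(x_T',\sigma^{-2})'.$$
Then whp $\|q\|_m\le C$ for all unit $a$, and $\|q-q^\circ\|_m=o_P(1)$. The estimation error in direction $a$ is
$$P_m[q(\epsilon^2-1)]+P_m[q(\xi+\xi_z)]+\sum_lP_m[qH_lx'A_l]+P_m[qg_1].$$

Restrict to an event in $\mathcal F$, not depending on $a$, on which the whp bounds above hold. The first term then has second moment $O(1/n)$. The second has second moment $O(\rho^2/n)$ by conditional centering, and so does the third by (14). The last term is $O_P(\rho/\sqrt n)$ uniformly in $a$. Summing the second moments over coordinate vectors gives the rate $\sqrt{t/n}$.

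Replacing $q$ by $q^\circ$ in the first term costs $o_P(n^{-1/2})$, again by conditioning on $\mathcal F$. Averaging the halves,
$$\sqrt n\,a'(\hat\theta_T^G-\theta_T)=n^{-1/2}\sum_{i=1}^nq_i^\circ(\epsilon_i^2-1)+o_P(1).$$
Lyapunov's theorem and (17) give (6). ∎

### 5.7 Proof of Theorem 5

We first show that a weak random mean cannot be distinguished from additive noise.

**Lemma 6.** *Let $x=(x^{(1)},x^{(2)})$, where $\sigma$ depends only on $x^{(1)}$ and $E\sigma^{-2}\le C$. Given $x^{(1)}$, let $x^{(2)}\sim N(0,\chi I_d)$, with $\chi=\chi(x^{(1)})\in[0,2]$ and $d\ge p/3$. For $0\le\nu\le w$, draw $\beta$ by setting $s_0$ uniformly chosen coordinates of the second block to $\sqrt{\nu/s_0}$. Then the resulting law of the sample is within $o(1)$, in total variation, of an i.i.d. sample with $y\mid x\sim N(0,\sigma^2+\nu\chi)$.*

*Proof.* Let $Q$ be the latter law of one observation, and let $L_\beta$ be the likelihood ratio of model (1) to $Q$. Condition on $x^{(1)}$ with $\chi>0$, and standardize $(x^{(2)},y)$. Its covariance is $I$ under $Q$. Under $\beta$ it is $I+N_\beta$, where
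$$N_\beta=\begin{pmatrix}0&b_\beta\\b_\beta'&0\end{pmatrix},\qquad b_\beta=\sqrt{\frac{\chi}{\sigma^2+\nu\chi}}\,\beta,\qquad\|b_\beta\|<1.$$
For two draws $\beta,\bar\beta$ we have $0\le\beta'\bar\beta\le\nu$. A Gaussian integral gives
$$E_Q[L_\beta L_{\bar\beta}\mid x^{(1)}]=\det(I-N_\beta N_{\bar\beta})^{-1/2}=\frac1{1-b_\beta'b_{\bar\beta}}\le1+2\sigma^{-2}\beta'\bar\beta.$$
The bound is trivial when $\chi=0$.

Now $\beta'\bar\beta=\nu H/s_0$, where the overlap $H$ of the supports is hypergeometric. Its moment generating function is at most that of a $\mathrm{Binomial}(s_0,s_0/d)$ variable (Hoeffding, 1963, Theorem 4). So one plus the chi-squared divergence is at most
$$Ee^{Cn\nu H/s_0}\le(1+s_0p^{Cc}/d)^{s_0}\le\exp(3p^{2\mu+Cc-1}).$$
This tends to one if $Cc<1-2\mu$. ∎

*Part (i).* Choose $h_0>0$ with $h_0/\sqrt n\le w$ for large $n$. For $0\le h\le h_0$, let $Q_{u,h}$ be the law of an i.i.d. sample with
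$$y\mid x\sim N\big(0,\ e^{x'(\theta+u/\sqrt n)}+h/\sqrt n\big).$$
Put $U_n=\sqrt n\,a'(\check\theta_T-\theta_T)$. The assumed convergence holds along all sequences in $\mathcal B$, so it holds for mixtures over $\mathcal B$. By Lemma 6 with $\chi=1$, we get $U_n\to N(a'u,\varsigma^2)$ under $Q_{u,h}$.

Under $Q_{0,0}$, let $d_i=e^{x_i'u/\sqrt n}-1+h\sigma_i^{-2}/\sqrt n$ and $g=(u_T',h)'$. A Taylor expansion gives
$$\log\frac{dQ_{u,h}}{dQ_{0,0}}=\frac12\sum_i\Big\{\frac{\epsilon_i^2d_i}{1+d_i}-\log(1+d_i)\Big\}=g'\Delta_n-\frac14g'Mg+o_P(1),$$
where
$$\Delta_n=\frac1{2\sqrt n}\sum_i(x_{i,T}',\sigma_i^{-2})'(\epsilon_i^2-1)\xrightarrow{D}N(0,M/2).$$
Along a subsequence, $(U_n,\Delta_n)$ converges in law under $Q_{0,0}$ to some $(U,\Delta)$, with $U\sim N(0,\varsigma^2)$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $Q_{u,h}$ is obtained by tilting this law with the limiting likelihood ratio. Therefore
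$$E\big[Ue^{g'\Delta-g'Mg/4}\big]=a'u\qquad\text{for all }u\text{ and }0\le h\le h_0.$$
Differentiate at $g=0$, one-sidedly in $h$. This is justified because $U$ and $\Delta$ have Gaussian marginals, and it gives $E[U\Delta]=(a',0)'$. By Cauchy–Schwarz and (17),
$$\varsigma^2\ge2a'(M^{-1})_{TT}\,a=\zeta_G^2.$$

*Part (ii).* Let $x_1$ be uniform on $\{-1,1\}$. Divide the other coordinates into two blocks, each of size at least $p/3$. Given $x_1$, let them be independent centered normals, with variance $1+x_1$ in the first block and $1-x_1$ in the second. This design is centered and subgaussian, and $\Sigma=I$.

Put $\vartheta_1=\vartheta_0+w/4$. Under $\vartheta_0$, use the prior of Lemma 6 on the first block with $\nu=(e^{\vartheta_1}-e^{\vartheta_0})/2$. Under $\vartheta_1$, use it on the second block with $\nu=(e^{-\vartheta_0}-e^{-\vartheta_1})/2$. Both values lie in $[0,w]$, so both priors are supported on $\mathcal B$.

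In both cases $\sigma^2+\nu\chi$ equals $e^{\vartheta_1}$ when $x_1=1$, and $e^{-\vartheta_0}$ when $x_1=-1$. By Lemma 6 the two mixtures are within $o(1)$ of the same law in total variation. Hence the error probabilities of any test sum to at least $1-o(1)$. ∎
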